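# Exact Price Optimization for Substitute Goods with Low-Rank Cross Elasticity in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact profit maximization for $M$ products with $K$ candidate prices each, under an additive demand model. For substitute goods this is a minimum cut problem, but the network can have $\Theta(M^2K^2)$ arcs. We show that this quadratic cost is avoidable when the cross effects are given by a factorization of rank $R$, even if the factors have arbitrary signs. For integer data bounded by $U$, a randomized algorithm finds optimal prices in $(MK)^{1+o(1)}(R\log U)^{O(1)}$ time.

The result follows from a general theorem on networks with $n$ vertices. Suppose the capacity matrix is the sum of two nonnegative matrices, one with $m$ nonzero entries and the other given by signed factors of rank $R$. For integer data bounded by $U$, a randomized algorithm finds an exact minimum $s$-$t$ cut in $(m+n)^{1+o(1)}(R\log U)^{O(1)}$ time. It repeatedly reorders the vertices, using minimum-cost flows on sparse graphs, until an optimal cut is a prefix.

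## 1 Introduction

A retailer who changes one price also changes the sales of other products, so the prices of an assortment have to be chosen jointly. Ito and Fujimaki [15] showed that this can be done exactly when demand follows an additive regression model and all products are substitute goods. The gross profit is then supermodular, and its maximization reduces to a minimum cut problem.

Their network has about $MK$ vertices and an arc for every two price steps of two interacting products. Maximum flow can now be computed in almost-linear time [8, 10], so the remaining obstacle is the size of this network. A model for a large assortment need not have that many parameters. A natural choice is a cross-elasticity matrix of low rank $R$ [19], which takes $O(MKR)$ numbers to describe. Writing out its network can still take $\Theta(M^2K^2)$ time. Replacing the network by a cut sparsifier gives only approximate solutions.

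This paper gives an exact randomized algorithm for substitute goods whose time is almost linear in $MK$ and polynomial in the rank and the bit length of the data. There are two technical contributions.

First, we prove a structural property of nonnegative low-rank weights. Given any vertex order and any cut, a few marked vertices split the order into intervals such that the cut edges inside the intervals weigh much less than the cut edges that contradict the order.

Second, we use this property to improve orders. We smooth the cut function at a scale that varies along the current order, minimize the result through sparse flow problems, and sort by the minimizer. With good probability, this halves the weight of the edges on which the order contradicts an optimal cut.

The contribution is theoretical. The polynomial factors are large, and we report no experiments.

## 2 Literature review

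The network of [15] is of the kind used for multi-label Markov random fields [14]. Ajanthan et al. [3] reduce the memory needed for such networks, but still store data for every interacting pair of variables. Axiotis et al. [6] minimize sums of submodular functions through repeated maximum flows, with an overhead polynomial in the support size of each summand. A dense low-rank term has full support.

Fixed-rank convex quadratic functions can be maximized over binary vectors by enumerating zonotope vertices [4], with the rank in the exponent. Flows and cuts on implicit dense graphs have been studied through biclique compression [13], geometric data structures [9] and cut queries [20]. Signed factors cannot in general be replaced by a small biclique description (Section 5). For our class of networks, the best earlier bound we know is the essentially quadratic one obtained by listing all arcs.

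We use several known ideas:

- The volume argument in Lemma 4 is of the type used for barycentric spanners [5] and online row sampling [12].
- Algorithm 2 follows iterative refinement for $\ell_p$ regression [1], its combination with sparsification [16], and box-constrained Newton methods [11].
- The sparsifiers come from [21] and the regularization chain of [18].

Minimum-cost flow enters only as a black box, so faster algorithms for it, such as the one announced in [22], can be substituted.

## 3 Price optimization with factored cross elasticity of demand

Product $i$ has a cost $c_i$ and a price $p_i\in\{P_{i1}<\dots<P_{iK}\}$. As in [15], demand and gross profit are

$$q_i(\mathbf p)=\sum_{j=1}^M f_{ij}(p_j),\qquad \ell(\mathbf p)=\sum_{i=1}^M(p_i-c_i)\,q_i(\mathbf p).$$

The own-price effects $f_{ii}$ are arbitrary and absorb any external variables.

**Definition 1** (Factored substitute-goods model). The model has *rank $R$ with $E$ exceptions* if, for all $j\ne i$,

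$$f_{ij}(p_j)=\langle \mathbf A_i,\mathbf B_j(p_j)\rangle+e_{ij}(p_j),$$

where $\mathbf A_i,\mathbf B_j(p_j)\in\mathbb R^R$ are given, at most $E$ of the functions $e_{ij}$ are nonzero, and both summands are non-decreasing in $p_j$.

The coordinates of $\mathbf A_i$ and $\mathbf B_j$ need not be nonnegative or monotone. For $E=0$, the monotonicity requirement is exactly the substitute-goods property of [15].

**Theorem 2.** *Suppose Definition 1 holds and all data are integers of absolute value at most $U\ge2$. A randomized algorithm maximizes $\ell$ exactly, with probability at least $2/3$, in time $(MK+EK^2)^{1+o(1)}(R\log U)^{O(1)}$.*

Theorem 2 is a special case of a result on cuts. Let $V$ be a set of $n\ge4$ vertices. Each vertex $u$ has a color, a number $\gamma_u\in\mathbb Z$ and vectors $a_u,b_u\in\mathbb Z^R$. Put $C_{uv}=\langle a_u,b_v\rangle$ if $u$ and $v$ have different colors, and $C_{uv}=0$ otherwise. Colors represent products, and they may all be distinct. Let $C'$ be an integer matrix with $m$ nonzero entries. We minimize

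$$F(S)=\sum_{u\in S,\ v\notin S}(C_{uv}+C'_{uv})+\sum_{u\in S}\gamma_u\qquad(S\subseteq V).\tag{1}$$

This is the minimum $s$-$t$ cut problem, with $\gamma$ encoding the terminal arcs.

**Theorem 3.** *Suppose $C$ and $C'$ are entrywise nonnegative, and all entries of $a_u,b_u,\gamma,C'$ have absolute value at most $U\ge 2$. A randomized algorithm finds a minimizer of (1), with probability at least $2/3$, in time $(m+n)^{1+o(1)}(R\log U)^{O(1)}$.*

In both theorems, keeping the best of several runs makes the failure probability exponentially small. Proofs not given in the text are in the Appendix.

## 4 Network flow-based algorithm for low-rank networks

### 4.1 Symmetric formulation

Give each unordered pair, or *edge*, the weight $w_{uv}=C_{uv}+C_{vu}$. The total weight is at most $W=n^2RU^2$. Let $\partial S$ be the set of edges separated by $S$, and let $w(P,Q)$ be the weight between disjoint sets $P$ and $Q$. Then

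$$2F(S)=G(\mathbf 1_S)+w(\partial S),\qquad G(\pi)=2\sum_{u,v}C'_{uv}(\pi_u-\pi_v)_++\sum_u\gamma'_u\pi_u,\tag{2}$$

where $\gamma'_u=2\gamma_u+\sum_v(C_{uv}-C_{vu})$.

Any $X\times Y$ submatrix of $C$ or $w$ can be multiplied by a vector in $O((|X|+|Y|)R)$ arithmetic operations. It suffices to sum the factors once overall and once per color. In the same way, running sums evaluate $F$ on all prefixes of an order.

Let $H=\lceil\log_2n\rceil$, and encode the color of $u$ by $\chi_u\in\{0,1\}^H$. Define vectors of dimension $R'=4RH$ by

$$x_u=(a_u,b_u)\otimes(\chi_u,\mathbf 1-\chi_u),\qquad y_u=(b_u,a_u)\otimes(\mathbf 1-\chi_u,\chi_u).$$

Then $\tilde w_{uv}=\langle x_u,y_v\rangle$ equals $w_{uv}$ times the Hamming distance between the colors. Hence

$$0\le w_{uv}\le\tilde w_{uv}\le Hw_{uv}.\tag{3}$$

For an order $\sigma$ of $V$, an *inversion* of $S$ is an edge of $\partial S$ whose endpoint outside $S$ comes first. We write $\mathrm{inv}_\sigma(S)$ for the total weight of these edges.

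### 4.2 Marked vertices

**Lemma 4.** *Let $1/\epsilon$ be a positive integer. Given an order and a set $Q\subseteq V$, one can choose at most $T=O(R'^2\log(nR'U)/\epsilon)$ vertices of $Q$, called its marks, in time $|Q|(R\log(nU/\epsilon))^{O(1)}$, with the following property. Let $I$ be an interval of the order containing no mark of $Q$, and let $A\subseteq Q\cap I$. Then:*

- *$\sum_{u\in A}x_u$ is a linear combination of the $x_v$ with $v\in Q$ after $I$;*
- *$\sum_{u\in A}y_u$ is a linear combination of the $y_v$ with $v\in Q$ before $I$;*
- *all coefficients in both combinations lie in $[-\epsilon,\epsilon]$.*

Fix an order and disjoint sets $P,Q$. An interval is *free* if it contains no mark of $P$ or $Q$. An edge $uv$ with $u\in P$ and $v\in Q$ is *free* if both ends lie in one free interval. It is *reversed* if $v$ precedes $u$.

**Lemma 5.** *For every $\theta\in(0,1]$, one can choose $\epsilon$ so that $T\le(R\log(nU)/\theta)^{O(1)}$ and the following hold for all orders and all disjoint $P,Q$.*

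*(a) For every free interval $I$,*
$$w(P\cap I,\,Q\cap I)\le\theta\,w(P\text{ after }I,\ Q\text{ before }I).$$

*(b) For every $S\subseteq V$, the free edges in $\partial S$ weigh at most $\theta$ times as much as the reversed edges in $\partial S$.*

The marks in (b) do not depend on $S$. They therefore give information about an optimal cut that is not yet known.

### 4.3 Smoothed relaxation along an order

Set

$$k=\lceil\sqrt H\rceil+2,\quad \mu=1+\tfrac1k,\quad \alpha=\log_2\mu\in[\tfrac1k,\tfrac12],\quad \Lambda=3\mu^H,\quad\theta=\frac1{32\Lambda}.$$

Take an integer $T$ from Lemma 5, and put

$$N=20TH^2J,\qquad L=24NT^2H^2,\qquad\kappa=10LJ,\qquad\zeta=2^{-J},$$

where $J$ is the least positive integer with $2^J\ge50\kappa2^HW$. Since $\kappa$ is quadratic in $J$, we have $J=O(\log(nRU))$.

Call a quantity *moderate* if it is at most $2^{O(\sqrt{\log n}\log\log n)}(R\log U)^{O(1)}$. All of $\Lambda,T,N,L,\kappa$ are moderate.

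Let $g$ be the piecewise linear function with the following breakpoints on $[0,\infty)$:

| $s$ | $g(s)$ | range of $j$ |
|---|---|---|
| $j/(LJ)$ | $(1-2^{-j})/(1-\zeta)$ | $0\le j\le J$ |
| $4+j/J$ | $1+2^j\zeta$ | $0\le j\le J$ |
| $5\cdot2^j$ | $2\mu^j$ | $j\ge1$ |

Extend it by $g(-s)=-\frac98g(s)$ for $s>0$. Then $g$ is increasing, and

$$g(0)=0,\qquad g(1/L)=1,\qquad g(4)=1+\zeta,\qquad |g(s)|\le\Lambda\ \text{ for }|s|\le2^H.\tag{4}$$

Let $\phi(s)=\int_0^sg$. On $[-4,4]$ this is a smoothed absolute value with a surcharge for contradicting the order. Farther out it grows like $|s|^{1+\alpha}$, which makes it easier to minimize.

Given $\sigma$, build a balanced binary tree whose leaves are the vertices in that order. Each internal node is a *block* $B$, an interval with an earlier half $B^-$ and a later half $B^+$. Every edge joins $B^-$ to $B^+$ for exactly one block. Every vertex lies in at most $H$ blocks. For *widths* $h_B\in[2^{-H},1]$, define the convex function

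$$\Psi(\pi)=G(\pi)+\sum_B\ \sum_{u\in B^-,\,v\in B^+}w_{uv}\,h_B\,\phi\Big(\frac{\pi_u-\pi_v}{h_B}\Big),\qquad\pi\in[0,1]^V.\tag{5}$$

### 4.4 Iterated reordering

Narrow blocks overcharge their edges, while wide blocks blur the cut. By Lemma 5, only a few blocks need accurate widths. We do not know which ones, so we adjust all of them and stop at a random time.

---

**Algorithm 1** Minimum cut by iterated reordering

**Input:** An instance of (1). **Output:** A set $S\subseteq V$.

1. Let $\sigma$ be any order.
2. Repeat the following *phase* $J$ times.
   - (a) Build the blocks of $\sigma$ and set every $h_B=2^{-H}$. Draw $N'$ uniformly from $\{1,\dots,N\}$.
   - (b) Repeat the following *round* $N'$ times.
     - Use Algorithm 2 to find $\pi$ with $\Psi(\pi)\le\min\Psi+\zeta^2$.
     - For each $d\in\{2^{-H+1},\dots,\frac12,1\}$ and each nonempty *cell* $\{u:\lfloor\pi_u/d\rfloor=j\}$, compute the marks of the cell in $\sigma$. Set $h_B\leftarrow\max\{h_B,d\}$ for every block containing one of them.
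   - (c) Replace $\sigma$ by an order in which the last $\pi$ is non-increasing.
3. Return a prefix of $\sigma$, possibly empty, that minimizes $F$.

---

Fix a minimizer $S^*$ of $F$. A block is *critical* if it contains a mark of $S^*$ or of $V\setminus S^*$ in $\sigma$. A round is *quiet* if it changes the width of no critical block.

**Proposition 6.** *Let $\pi$ be the $\zeta^2$-optimal point of a quiet round, and let $\sigma'$ be an order in which $\pi$ is non-increasing. Some prefix $S$ of $\sigma'$ satisfies*

$$2F(S)-2F(S^*)+\tfrac9{10}\,\mathrm{inv}_{\sigma'}(S^*)\le\tfrac14\,\mathrm{inv}_\sigma(S^*)+\tfrac1{10}.\tag{6}$$

### 4.5 Minimizing the relaxation by minimum-cost flow

At a point $\pi$, write $s_{uv}=(\pi_u-\pi_v)/h_B$ for $u\in B^-$ and $v\in B^+$. We partition each $B^-\times B^+$ into *rectangles* $X\times Y$ on which all $s_{uv}$ lie in one linear piece of $g$.

To do so, sort $B^+$ by $\pi$. For each $u$ and each of the $O(J)$ relevant pieces, the matching vertices $v$ form an interval. Split it into $O(H)$ dyadic intervals, and group the vertices $u$ by piece and dyadic interval. Over all blocks, $\sum(|X|+|Y|)=O(nH^2J)$.

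Let $\nabla$ be the gradient of the double sum in (5). Since $g$ is affine on each rectangle, the fast multiplication of Section 4.1 computes $\nabla$ exactly.

For $r>0$, define the convex function

$$\rho_r(t)=\begin{cases}t^2-|t|^3/(3r)&(|t|\le r),\\ r|t|-r^2/3&(|t|>r).\end{cases}$$

**Lemma 7.** *For a rectangle $X\times Y$, one can compute in time $(|X|+|Y|)(RJ)^{O(1)}$ nonnegative weights $\hat w$ on $O((|X|+|Y|)J)$ of its edges with the following property. Except with probability $2^{-cJ}$, for any prescribed constant $c$,*

$$\sum w_{uv}\,\rho(z_u-z_v)\le\sum\hat w_{uv}\,\rho(z_u-z_v)\le2H\sum w_{uv}\,\rho(z_u-z_v)$$

*holds for all $z$, for every $\rho=\rho_r$ and for $\rho=|\cdot|^{1+\alpha}$. The sums run over $X\times Y$.*

Consider a rectangle whose piece of $g$ has slope $\beta$. Let $\lambda$ be the larger of $5$ and the largest absolute value of an endpoint of that piece, and let $r=\lambda/\kappa^4$. Define

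$$\mathcal M_{XY}(\delta)=\kappa\beta\sum\hat w_{uv}\,\rho_r(\delta_u-\delta_v)+40\kappa^\alpha\min_{\|\delta'-\delta\|_\infty\le r/4}\ \sum\hat w_{uv}\,|\delta'_u-\delta'_v|^{1+\alpha}.\tag{7}$$

Let $\mathcal M(z)=\sum h_B\,\mathcal M_{XY}(z/h_B)$, summed over all rectangles. Each rectangle has its own auxiliary variables $\delta'$. After rescaling these by $h_B$, every term and constraint involves only the difference of two variables. This is the form of a dual network flow problem.

Finally, set $Z=\kappa^{10}(2^{14}Hk)^k$, which is moderate.

---

**Algorithm 2** Minimization of $\Psi$

**Input:** An order and widths. **Output:** A point $\pi\in[0,1]^V$.

1. Set $\pi=0$.
2. Repeat $O(ZJ)$ times.
   - (a) Compute the rectangles, $\nabla$ and the weights $\hat w$.
   - (b) By minimum-cost flow, minimize a piecewise linear approximation of $G(\pi+z)+\nabla^\top z+\mathcal M(z)$ subject to $\pi+z\in[0,1]^V$.
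   - (c) Set $\pi\leftarrow\pi+z$.

---

The approximation in step (b) is specified in the proof of the next statement.

**Proposition 8.** *If all calls to Lemma 7 succeed, Algorithm 2 returns $\pi$ with $\Psi(\pi)\le\min\Psi+\zeta^2$. Each iteration uses one minimum-cost flow and one shortest path computation, on $O(m+nJ^5)$ arcs with $O(J)$-bit data, and $(m+n)(RJ)^{O(1)}$ further time.*

*Proof of Theorem 3.* There are at most $2TH$ critical blocks, and each width increases at most $H$ times. If a phase were run for all $N$ rounds, at most $2TH^2$ of them would fail to be quiet. Round $N'$ is therefore quiet with probability at least $1-1/(10J)$. There are $2^{O(J)}$ calls to Lemma 7. So, with probability at least $0.8$, all these calls succeed and every phase ends with a quiet round.

Inversion weights are integers and $F(S)\ge F(S^*)$. Hence (6) implies $\mathrm{inv}_{\sigma'}(S^*)\le\frac12\mathrm{inv}_\sigma(S^*)$. Since $W<2^{J-1}$, the last phase starts with $\mathrm{inv}_\sigma(S^*)=0$. Then (6) and the integrality of $F$ show that the final order has an optimal prefix.

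The total number of iterations of Algorithm 2 is $O(J^2NZ)$, which is moderate. On $m'$ arcs with $O(J)$-bit integer data, exact minimum-cost flow takes deterministic time $m'^{1+o(1)}J^{O(1)}$ [8]. Shortest paths with negative lengths take expected time $m'(J\log m')^{O(1)}$ [7]. Stopping at ten times the expected total time leaves success probability at least $0.7$. ∎

## 5 Remarks on the assumptions

**Complementary goods.** Without the substitute-goods property, a standard reduction shows NP-hardness already for $R=1$ and $K=2$. Take a Partition instance $s_1,\dots,s_M$ with sum $\Sigma$. Use prices $\{1,2\}$, zero costs and demands $q_i=s_i(3\Sigma-y)$, where $y=\sum_js_jp_j$. The profit $y(3\Sigma-y)$ reaches $9\Sigma^2/4$ exactly when an equal partition exists.

**Signed factors.** A nonnegative matrix of low rank need not have a compact description by nonnegative factors. For $A,B\subseteq\{1,\dots,d\}$, consider the entries $(1-|A\cap B|)^2$. This matrix has order $n=2^d$ and rank at most $(d+1)^2$.

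Kaibel and Weltge [17] proved that a rectangle $X\times Y$ inside its support contains $\nu\le2^d$ of the $3^d$ disjoint pairs. Thus $|X|+|Y|\ge\sqrt\nu\ge\nu/\sqrt n$. Every decomposition into nonnegative rank-one matrices therefore has at least $3^d/\sqrt n>n^{1.08}$ nonzero factor entries. Theorem 3 nevertheless handles these capacities, with polynomially bounded integer terminal capacities, in $n^{1+o(1)}$ time.

## 6 Conclusion

For substitute goods with factored cross effects, optimal prices can be found by a randomized algorithm in time almost linear in $MK$ and polynomial in the rank and bit length. More generally, minimum cut stays solvable in almost-linear time when a dense nonnegative matrix, given by signed factors, is added to a sparse network, provided that the rank and bit length are $n^{o(1)}$. We leave open whether the reduction can be made deterministic, and whether $(R\log(nU))^{O(1)}$ flow computations suffice.

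# Appendix

### (Proof of Theorem 2)

Use the encoding of [15]. For $1\le l<K$, create a vertex $(i,l)$ of color $i$, with indicator $\xi_{(i,l)}=1$ if $p_i>P_{il}$. Every function of $p_i$ is affine in these indicators, with its successive increments as coefficients. Put

$$a_{(i,l)}=(P_{i,l+1}-P_{il})\mathbf A_i,\qquad b_{(j,l)}=\mathbf B_j(P_{j,l+1})-\mathbf B_j(P_{jl}).$$

Let $C'$ consist of the at most $EK^2$ products of an increment of $p_i$ and an increment of $e_{ij}$. By Definition 1, $C,C'\ge0$.

Up to an affine function, $\ell=\sum_{u,v}(C_{uv}+C'_{uv})\xi_u\xi_v$. The identity $-\xi_u\xi_v=\xi_u(1-\xi_v)-\xi_u$ puts $-\ell$ in the form (1), up to a constant. Summing factors overall and per product gives $\gamma$ in $O(MKR+EK^2)$ operations.

Add to $C'$ an arc from $(i,l+1)$ to $(i,l)$ for each $l<K-1$, with capacity exceeding the range of this function. Every minimizer then encodes a price vector. All numbers are at most $(MKRU)^{O(1)}$, so Theorem 3 applies. ∎

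### (Proof of Lemma 4)

Scan the vectors $y_u$, $u\in Q$, in order. Maintain a linearly independent list $z_1,z_2,\dots$, initially empty. Its members are signed sums of pairwise disjoint sets of vectors read no later than the last mark. The *current run* consists of the vertices read since that mark. On reading $u$, proceed as follows.

- If $y_u$ is outside the span of the list, mark $u$ and append $y_u$.
- Otherwise write $y_u=\sum_j\tau_{uj}z_j$. If some $j$ has $\sum_v|\tau_{vj}|>\epsilon$, where $v$ ranges over the current run including $u$, mark $u$. For one such $j$, add $\sum_v\operatorname{sgn}(\tau_{vj})y_v$ to $z_j$.

A mark of the second kind multiplies the volume of the parallelepiped spanned by the list by more than $1+\epsilon$. The list consists of independent integer vectors with entries at most $nU$ in absolute value. Its volume therefore lies in $[1,(nU\sqrt{R'})^{R'}]$. So there are $O(R'\log(nR'U)/\epsilon)$ marks for each of the at most $R'$ possible lengths of a nonempty list.

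Any subsum of an unmarked run is a combination of the $z_j$ with coefficients in $[-\epsilon,\epsilon]$. The $z_j$ use disjoint sets of earlier vectors, which proves the claim for $y$. A backward scan does the same for $x$. Take the union of the two sets of marks. Each step is exact linear algebra in dimension $R'$. ∎

### (Proof of Lemma 5)

Choose $\epsilon$ so that $H(2\epsilon+(4T+2)\epsilon^2)\le\theta$. Since $T\epsilon=O(R'^2\log(nR'U))$, this gives the stated bound on $T$.

For a free interval $I$, put $A=P\cap I$ and $B=Q\cap I$. Let $A'$ be the part of $P$ after $I$, and $B'$ the part of $Q$ before $I$.

(a) Expand $\sum_Ax_u$ and $\sum_By_v$ by Lemma 4. Since $\tilde w\ge0$, we get $\tilde w(A,B)\le\epsilon^2\tilde w(A',B')$. Now apply (3).

(b) Let subscripts $1$ and $0$ denote intersection with $S$ and with its complement. Take $(i,j)\in\{(1,0),(0,1)\}$, and put $\bar x=\sum_{A_i}x_u$ and $\bar y=\sum_{B_j}y_v$. Lemma 4 gives $\bar x=\bar x_0+\bar x_1$ and $\bar y=\bar y_0+\bar y_1$. Here $\bar x_l$ is a combination over $A'_l$ and $\bar y_l$ is a combination over $B'_l$, with coefficients in $[-\epsilon,\epsilon]$. The identity

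$$\langle\bar x,\bar y\rangle=\langle\bar x_i,\bar y\rangle+\langle\bar x,\bar y_j\rangle-\langle\bar x_i,\bar y_j\rangle+\langle\bar x_j,\bar y_i\rangle$$

yields

$$\tilde w(A_i,B_j)\le\epsilon\,\tilde w(A'_i,B_j)+\epsilon\,\tilde w(A_i,B'_j)+\epsilon^2\tilde w(A'_i,B'_j)+\epsilon^2\tilde w(A'_j,B'_i).$$

Every edge on the right is reversed and lies in $\partial S$. Sum over both choices of $(i,j)$ and over the at most $2T+1$ maximal free intervals. An edge occurs at most once in the first term and at most once in the second. It occurs at most twice per interval in the last two terms. The claim follows from (3). ∎

### (Proof of Proposition 6)

Throughout, $h_B$ denotes the widths used to compute $\pi$, and $\nabla(S)=\nabla^\top\mathbf 1_S$. An edge $uv$ with $u\in B^-$ and $v\in B^+$ contributes $w_{uv}\,g(s_{uv})(\mathbf 1_S(u)-\mathbf 1_S(v))$ to $\nabla(S)$.

**Step 1: choice of the prefix.** In each round there are $H$ values of $d$. Each has at most $2/d$ cells, each cell has at most $T$ marks, and each mark lies in at most $H$ blocks. A round therefore increases $\sum_Bh_B$ by at most $2TH^2$. The initial sum is at most $1$, so $\sum_Bh_B\le3NTH^2$.

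For each block $B$, consider the marks of $B^-$ and $B^+$ in the order $\sigma'$. Exclude all levels within distance $h_B/L$ of the $\pi$-value of such a mark. Also exclude all levels within distance $\zeta$ of any $\pi_u$. The excluded set has measure at most

$$\frac{4T}{L}\sum_Bh_B+2n\zeta\le\tfrac12+2n\zeta<1.$$

Choose a remaining level $t\in[0,1]$ and let $S=\{u:\pi_u>t\}$.

**Step 2: approximate optimality.** The point $\pi'=\pi-\zeta\mathbf 1_S+\zeta\mathbf 1_{S^*}$ lies in $[0,1]^V$. Because of the gap around $t$, we have $G(\pi)=G(\pi-\zeta\mathbf 1_S)+\zeta G(\mathbf 1_S)$. Subadditivity of $G$ then gives

$$G(\pi')-G(\pi)\le\zeta\,\big(G(\mathbf 1_{S^*})-G(\mathbf 1_S)\big).$$

All slopes of $g$ are at most $\kappa$, and each difference $\pi_u-\pi_v$ changes by at most $2\zeta$. So the double sum in (5) increases by at most $\zeta(\nabla(S^*)-\nabla(S))+2\zeta^2\kappa2^HW$. Since $\Psi(\pi')\ge\Psi(\pi)-\zeta^2$,

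$$G(\mathbf 1_S)+\nabla(S)\le G(\mathbf 1_{S^*})+\nabla(S^*)+3\zeta\kappa2^HW.\tag{8}$$

**Step 3: lower bound on $\nabla(S)$.** Call an edge *short* if $|s_{uv}|<1/L$. By (4), every edge of $\partial S$ contributes a nonnegative amount. If it is not short, it contributes at least its weight. If in addition it is a $\sigma$-inversion, it contributes at least $\frac98$ of its weight.

The short edges of $\partial S$ in a block $B$ have both ends in $I=\{u:|\pi_u-t|\le h_B/L\}$. By the choice of $t$, this is a free interval of $\sigma'$ for $P=B^-$ and $Q=B^+$. Lemma 5(a) bounds the weight of these edges by $\theta\,w(B^-\setminus S,\,B^+\cap S)$. These bounds sum to $\theta\,\mathrm{inv}_\sigma(S)$. Therefore

$$\nabla(S)\ge w(\partial S)+\big(\tfrac18-\tfrac98\theta\big)\mathrm{inv}_\sigma(S)\ge w(\partial S).\tag{9}$$

**Step 4: upper bound on $\nabla(S^*)$.** Write $\iota=\mathrm{inv}_\sigma(S^*)$ and $\iota'=\mathrm{inv}_{\sigma'}(S^*)$. Call an edge *long* if $|s_{uv}|>4$. By (4), the contribution per unit weight of an edge in $\partial S^*$ is at most:

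- $0$, if it is a $\sigma'$-inversion;
- $1+\zeta$, if it is neither long nor a $\sigma$-inversion;
- $\frac98(1+\zeta)$, if it is not long;
- $\Lambda$, in every case.

Let $\omega$ be the weight of the long edges in $\partial S^*$. Then

$$\nabla(S^*)\le w(\partial S^*)-\iota'+\tfrac18\iota+2\zeta W+\Lambda\omega.\tag{10}$$

An edge of $\partial S^*$ in a non-critical block is free for $(S^*,V\setminus S^*)$ in $\sigma$. By Lemma 5(b), such edges weigh at most $\theta\iota$ in total.

Now take a long edge in a critical block $B$. Let $d$ be the power of two with $2d<|\pi_u-\pi_v|\le4d$. Then $h_B<d<1$. The ends lie in cells $P$ and $Q$ of width $d$, where the index of $P$ exceeds that of $Q$ by $2$, $3$ or $4$. The round is quiet and $d>h_B$, so $B$ contains no mark of either cell. Hence the edge is free for $(P,Q)$ in $\sigma$.

Apply Lemma 5(b), with the cut $S^*$, to all such pairs of cells. The orders $\sigma$ and $\sigma'$ disagree on every reversed edge of $(P,Q)$. If that edge lies in $\partial S^*$, it is therefore an inversion for one of the two orders. Its $\pi$-difference lies in $(d,5d)$, so it is counted for at most three values of $d$. Thus

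$$\omega\le\theta\iota+3\theta(\iota+\iota'),\qquad\text{and so}\qquad\Lambda\omega\le\tfrac18\iota+\tfrac3{32}\iota'.$$

Combining this with (2) and (8)–(10) gives

$$2F(S)-2F(S^*)+\tfrac{29}{32}\iota'\le\tfrac14\iota+5\zeta\kappa2^HW.$$

The last term is at most $\frac1{10}$ by the choice of $J$. ∎

### (Proof of Lemma 7)

Let $n'=|X|+|Y|$, and let $\tilde{\mathcal L}$ be the Laplacian of $\tilde w$ on the rectangle. We use two results of [21], in their standard forms with failure probability $2^{-cJ}$.

1. Sample $O(n'J)$ edges with probabilities proportional to constant-factor estimates of weight times effective resistance, and reweight them to be unbiased. The resulting Laplacian is a $(1\pm\frac14)$ spectral approximation. Any chosen edges may be kept instead of sampled.
2. For an explicit graph, one can compute in nearly linear time vectors $o_u\in\mathbb R^{O(J)}$ whose squared distances estimate all effective resistances within a constant factor.

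Following [18], we approximate $\tilde{\mathcal L}+\nu I$ for successively halved values of $\nu$, starting from $\nu=2HW$. The term $\nu I$ represents edges to an extra root, and these are always kept. Initially, $\nu I$ alone is a constant-factor approximation. Afterwards, the approximation for $2\nu$ supplies the vectors $o_u$ needed to sample for $\nu$.

The sampling weights $\tilde w_{uv}\|o_u-o_v\|^2$ form a nonnegative matrix with an explicit factorization of rank $O(R'J)$. Its row sums and partial row sums are inner products with prefix sums of the column factors. Two binary searches therefore draw a sample.

The nonzero eigenvalues of an integer-weighted Laplacian on at most $n$ vertices are at least $n^{-2}$. Stop when $\nu\le n^{-2}/3$, which takes $O(J)$ halvings. The sampled Laplacian vanishes on the kernel of $\tilde{\mathcal L}$, so it lies between $\frac23\tilde{\mathcal L}$ and $\frac43\tilde{\mathcal L}$. Scale it by $\frac32$. By (3), the claimed inequalities hold for $\rho(t)=t^2$.

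Let $[z]_a$ be the projection of $z$ onto $[a,a+r]$. Direct integration gives

$$\rho_r(z_u-z_v)=\frac1r\int_{\mathbb R}([z_u]_a-[z_v]_a)^2\,da.$$

By scaling, $|t|^{1+\alpha}$ is a positive constant times the convergent integral $\int_0^\infty\rho_r(t)\,r^{\alpha-2}\,dr$. Integrating the quadratic inequalities proves the lemma. ∎

### (Proof of Proposition 8)

**Step 1: scalar estimates.** Let $D_s(t)=\phi(s+t)-\phi(s)-g(s)t$, where $s$ lies in a piece with parameters $\beta,\lambda,r$. We claim:

- (i) $\beta t^2/(2\kappa)\le D_s(t)\le\kappa\beta t^2/2$ for $|t|\le r$;
- (ii) $D_s(t)\le10\kappa^\alpha|t|^{1+\alpha}$ for all $t$;
- (iii) $D_s(t)\ge|t|^{1+\alpha}/(7k)$ for $|t|\ge16\lambda$;
- (iv) $\kappa\beta\,\rho_r(t)\le|t|^{1+\alpha}$ for all $t$.

On $[0,\infty)$, the successive slopes of $g$ are

$$\frac{LJ2^{-j}}{1-\zeta}\ \ (1\le j\le J),\qquad\frac{\zeta}{4-1/L},\qquad J2^j\zeta\ \ (0\le j<J),\qquad\frac{2}{5k}\Big(\frac\mu2\Big)^j\ \ (j\ge0).$$

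Adjacent slopes, including the two at zero, differ by a factor of at most $\kappa$. Both neighbors of a piece have length at least $\lambda/\kappa\ge r$. This proves (i).

The list also gives $\beta\le\kappa\lambda^{\alpha-1}$. Moreover, $\rho_r(t)\le\min\{t^2,r|t|\}\le r^{1-\alpha}|t|^{1+\alpha}$. Since $\kappa\beta r^{1-\alpha}\le\kappa^{2-4(1-\alpha)}\le1$, we obtain (iv).

For (ii), consider the increase of $g$ over an interval of length $\tau$. The part inside $[-5,5]$ contributes at most $\min\{5,\kappa\tau\}\le5(\kappa\tau)^\alpha$. On $[5,\infty)$ the function $g$ is concave and at most $2(s/5)^\alpha$. That part therefore contributes at most $g(5+\tau)-2\le2\tau^\alpha$. The part below $-5$ contributes at most $\frac94\tau^\alpha$. Integration gives (ii).

For (iii), note that $g(4s')=\mu^2g(s')$ and $g(s')\ge2(s'/10)^\alpha$ for $s'\ge5$. Since $|s|\le\lambda\le|t|/16$, every $\tau\ge|t|/2$ satisfies

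$$|g(s\pm\tau)-g(s)|\ge g(|t|/4)-g(|t|/16)\ge\frac4k\Big(\frac{|t|}{160}\Big)^\alpha\ge\frac{4|t|^\alpha}{13k}.$$

Integrating over $\tau\in[|t|/2,|t|]$ gives (iii).

**Step 2: accuracy of the model.** Fix a rectangle. Write $\delta_{uv}=\delta_u-\delta_v$ and $D=\sum w_{uv}D_{s_{uv}}(\delta_{uv})$. We show that

$$D\le\mathcal M_{XY}(\delta)\qquad\text{and}\qquad\mathcal M_{XY}(\delta/Z)\le\frac{D}{4Z}.\tag{11}$$

If $|\delta_{uv}|\le r$, then (i) gives $D_{s_{uv}}(\delta_{uv})\le\kappa\beta\rho_r(\delta_{uv})$. Otherwise every feasible $\delta'$ in (7) has $|\delta'_{uv}|\ge|\delta_{uv}|/2$. Then (ii) gives $D_{s_{uv}}(\delta_{uv})\le40\kappa^\alpha|\delta'_{uv}|^{1+\alpha}$. Summing and applying Lemma 7 proves the first inequality.

For the second, call an edge *far* if $|\delta_{uv}|\ge16\lambda$, and *near* otherwise. A near edge has $|\delta_{uv}|\le16\kappa^4\min\{|\delta_{uv}|,r\}$. By (i), and because $D_s(t)$ increases as $t$ moves away from zero, it satisfies

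$$\kappa\beta\rho_r(\delta_{uv}/Z)\le512\kappa^{10}Z^{-2}D_{s_{uv}}(\delta_{uv}).$$

For a far edge, (iv) and (iii) bound the same quantity by $7kZ^{-1-\alpha}D_{s_{uv}}(\delta_{uv})$.

It remains to bound the second term of (7). Order $X\cup Y$ by $\delta$. Let $\Omega$ be the union of the closed intervals of radius $16\lambda$ around the $\delta$-values of the marks of $X$ and $Y$. Its measure is at most $64T\lambda$. Define

$$\psi(t)=t-|\Omega\cap(-\infty,t]|,\qquad\delta'_u=\psi(\delta_u)/Z.$$

Since $Z\ge256T\kappa^4$, we have $\|\delta'-\delta/Z\|_\infty\le r/4$.

The number $|\psi(\delta_u)-\psi(\delta_v)|$ is the measure of the levels $t\notin\Omega$ that the edge crosses. For such a level, all near edges crossing it lie in the free interval $\{u:|\delta_u-t|\le16\lambda\}$. By Lemma 5(a), they weigh no more than the far edges crossing it. Integrating over $t$ gives

$$\sum_{\rm near}w_{uv}|\psi(\delta_u)-\psi(\delta_v)|^{1+\alpha}\le(16\lambda)^\alpha\sum_{\rm far}w_{uv}|\delta_{uv}|\le\sum_{\rm far}w_{uv}|\delta_{uv}|^{1+\alpha}.$$

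The map $\psi$ is $1$-Lipschitz, so the far edges obey the same final bound. By (iii),

$$\sum w_{uv}|\delta'_{uv}|^{1+\alpha}\le14kZ^{-1-\alpha}D.$$

Adding the two terms of (7) and applying Lemma 7 gives

$$\mathcal M_{XY}(\delta/Z)\le\Big(\frac{1024H\kappa^{10}}{Z}+\frac{1134Hk\kappa^\alpha}{Z^\alpha}\Big)\frac DZ.$$

Since $k\alpha\ge1$, we have $Z^\alpha\ge2^{14}Hk\kappa^\alpha$. The factor in parentheses is therefore below $\frac14$, which proves (11).

**Step 3: the flow problem.** Replace $\rho_r$ and $|\cdot|^{1+\alpha}$ by their linear interpolants at $0$ and at $\pm2^j$ for $j\ge-J'$. Both functions are convex and satisfy $\rho(2t)\le4\rho(t)$. So each interpolant lies between $\rho$ and $4\rho+2^{-J'}$.

All variable ranges and coefficients, as well as $Z$, are bounded by $2^{O(J)}$. We may thus take $J'=O(J)$ and round all slopes monotonically to $O(J)$ bits, so that the additive errors in an iteration total at most $\zeta^2/(2Z)$.

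Introduce a ground variable fixed at zero. The resulting problem minimizes a sum of convex piecewise linear functions of differences, subject to bounds on differences. It has $O(m+nJ^5)$ linear pieces. Such a problem is the linear programming dual of a minimum-cost flow problem with $O(1)$ arcs per piece [2]. Shortest path distances in the residual graph of an optimal flow give an optimal solution.

All breakpoints and bounds are multiples of $2^{-J'-H}\kappa^{-4}$ when $\pi$ is, and hence so are these distances. The iterates therefore keep $O(J)$ bits.

**Step 4: convergence.** Put $\Gamma(z)=G(\pi+z)-G(\pi)+\nabla^\top z$. This function is convex and $\Gamma(0)=0$. We have

$$\Psi(\pi+z)-\Psi(\pi)=\Gamma(z)+\mathcal D(z),$$

where $\mathcal D(z)$ is the sum of $h_BD$ over all rectangles, with $\delta=z/h_B$.

Let $\pi+z^*$ minimize $\Psi$, and let $z$ be the computed step. Since $z^*/Z$ is feasible, (11) and Step 3 give

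$$\Psi(\pi+z)-\Psi(\pi)\le\Gamma(z^*/Z)+4\mathcal M(z^*/Z)+\frac{\zeta^2}{2Z}\le\frac{\Gamma(z^*)+\mathcal D(z^*)}{Z}+\frac{\zeta^2}{2Z}.$$

Thus an optimality gap $\Delta$ becomes at most $(1-1/Z)\Delta+\zeta^2/(2Z)$. The initial gap is at most $\sum_u|\gamma'_u|\le2^{O(J)}$. After $O(ZJ)$ iterations it is at most $\zeta^2$. ∎
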